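\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\C}{\mathcal C}

\begin{document}

\title{The consistency range of distribution function tests for Poissonity against compound Poisson alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poissonity can be tested by comparing the empirical and the fitted distribution functions at a single point $k$. The values of $k$ for which this test detects every compound Poisson alternative with mean $\mu$ are investigated. For all sufficiently large $k$, every compound Poisson count $X$ is shown to satisfy
$$P(X\le k)\ge\min\{P(N\le k),\,e^{-\mu/(k+1)}\},$$
where $N$ is Poisson with the same mean $\mu$. Both terms are attained, and the test is consistent if and only if the first is strictly smaller than the second. Hence $k$ can be as large as $\mu-(0.337\ldots+o(1))\sqrt\mu$, and no larger. For every $k$, the condition $\mu>k+1+\sqrt{k+1}$ is sufficient. The inequality extends the compound Poisson case of Samuels' inequality to thresholds below the mean. A data-driven choice of $k$ follows, whose local efficiency does not vanish as the mean grows.
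\end{abstract}

\noindent{\bf Keywords:} compound Poisson distribution, consistent test, Poissonity, Samuels' inequality.

\section{Introduction}
Events often occur in clusters, and compound Poisson distributions, such as the Negative Binomial, the Neyman type A and the generalized Hermite, are standard alternatives to Poissonity (see e.g.\ Johnson et al., 2005; Puig and Wei\ss, 2020). They belong to the class $\Delta$ of Meintanis and Nikitin (2008), within which the mean and the probability of zero characterize the Poisson distribution. Starting from this fact, Di Noia et al.\ (2021) introduced statistics $Z_{n,k}$ comparing the empirical and the fitted cumulative distribution function (c.d.f.) at $k$. They observe that $k=0$ works poorly when the mean is large, and that $Z_{n,k}$ detects any alternative whose c.d.f.\ differs from the Poisson one at $k$. However, they identify no $k\ge1$ at which such a difference is guaranteed, and their data-driven test is consistent because its index converges to $0$. It is natural to ask how large $k$ can be before some compound Poisson alternative goes undetected.

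The question leads to minimizing $P(X\le k)$ for a given mean $\mu$. Comparisons with the Poisson c.d.f.\ are classical for Binomial distributions (Anderson and Samuels, 1967) and for Poisson mixtures (Shaked, 1980), but a compound Poisson c.d.f.\ may cross the Poisson one many times. The closest results come from the recent proofs of the conjectures of Feige (2006) and Samuels (1966), by Fu et al.\ (2026), Nie and Wei (2026) and Ling (2026), refined by Han and Nie (2026). The first two build on a theorem of Vlassis and Thomas (2026). For compound Poisson counts, Samuels' inequality gives the sharp bound $P(X\le k)\ge e^{-\mu/(k+1)}$ when $\mu\le k+1$. The testing problem concerns $\mu>k+1$, where general nonnegative summands admit no positive bound, since they may be constant.

In this paper the minimum is found for every $\mu$ and all sufficiently large $k$, together with the minimizers. This gives the exact range of consistency of $Z_{n,k}$ for such $k$, and a sharp inequality for infinitely divisible distributions with a Gaussian component. For every $k$, explicit bounds on the range are obtained and used to select the index from the data.

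\section{Characterization of the Poisson distribution}
Let $\Pi_\mu$ be the Poisson distribution with mean $\mu$ and $f_k(\mu)$ its c.d.f.\ at $k$. Let $\C_\mu$ be the class of random variables (r.v.s) distributed as
$$X=\sum_{j\ge1}jN_j,\qquad N_j\sim\Pi_{\lambda_j}\ \text{independent},\qquad \sum_{j\ge1}j\lambda_j=\mu .$$
We call $\lambda_j$ the intensity of clusters of size $j$, and write $\Psi_X$ for the probability generating function (p.g.f.). Unless otherwise stated $k\ge1$, and
$$m=k+1,\qquad r_k=P(X\le k)-f_k(\mu).$$

Two elementary facts will be used repeatedly. First, replacing the clusters of size $j>m$ by clusters of size $m$ with intensity $j\lambda_j/m$ preserves the mean and strictly lowers $P(X\le k)$. Thus the minimum over $\C_\mu$ is attained, and minimizers have clusters of size at most $m$. Second,
\begin{equation}\label{rep}
X\sim Y_1+\ldots+Y_N,
\end{equation}
where $N\sim\Pi_\mu$ and the $Y_i$ are independent, with $P(Y_i=j)=\lambda_j/\mu$ for $j\ge1$ and the remaining mass at $0$. Note that $\E[Y_i]=1$.

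\begin{proposition}\label{cross}
Fix the distribution of $Y_1$ in \eqref{rep}, not degenerate at $1$, and let $\mu$ vary. There is a crossing point $\mu'>0$ such that $r_k$ has the sign of $\mu-\mu'$.
\end{proposition}
\begin{proof}
With $a_i=P(Y_1+\ldots+Y_i\le k)$,
$$e^\mu\mu^{-k}r_k=-\sum_{i\le k}\frac{1-a_i}{i!}\,\mu^{i-k}+\sum_{i>k}\frac{a_i}{i!}\,\mu^{i-k}.$$
Since $P(Y_1=0)>0$ and $P(Y_1\ge2)>0$, all $a_i$ are positive and $a_k<1$. The right side is therefore strictly increasing, negative near $0$ and unbounded above.
\end{proof}

\medskip\noindent Let $\bar\mu_k$ be the supremum of all crossing points. For $\mu>\bar\mu_k$, the equation $r_k=0$ characterizes the Poisson distribution in $\C_\mu$.

When all clusters have size $m$, $P(X\le k)=e^{-\mu/m}$. The corresponding crossing point $\mu_k$ is the positive solution of
$$f_k(\mu_k)=e^{-\mu_k/m}.$$
For instance, $\mu_1\approx2.513$, $\mu_2\approx3.620$ and $\mu_3\approx4.711$. Let $\Phi$ and $\phi$ be the standard normal c.d.f.\ and density. By the Central Limit Theorem,
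\begin{equation}\label{c}
\mu_k=m+(c+o(1))\sqrt m,\qquad\text{where }\Phi(-c)=1/e,\quad c=0.3374\ldots
\end{equation}
The next Proposition combines the theorem of Vlassis and Thomas with a variational argument on modes in the manner of Sz\'ekely and Bakirov (2003).

\begin{proposition}\label{all}
For every $k\ge1$, $\ \mu_k\le\bar\mu_k\le m+\sqrt m$.
\end{proposition}
\begin{proof}
Only the upper bound needs proof. Let $E_0,E_1,\ldots$ be independent standard exponential r.v.s and, for $\nu>0$,
$$H(x)=P\{x_1E_1+\ldots+x_nE_n\le\nu(E_0+\ldots+E_n)\}.$$
Vlassis and Thomas (2026) proved that $P\{H(\xi_1,\ldots,\xi_n)\le\alpha\}\le\alpha$ for $\alpha\in[0,1]$ whenever the $\xi_i$ are independent and nonnegative with means at most $\nu$.

Write $X\in\C_\mu$ as a sum of $n$ independent counts with mean $\nu=\mu/n$. As $H$ is symmetric and nonincreasing, on $\{X\ge m\}$ it is at most its maximum over the vectors of natural numbers with sum $m$. Letting $n\to\infty$,
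\begin{equation}\label{VT}
P(X\ge m)\le\max_{a\in\mathbb N^m:\ \sum a_i=m}G(a),\qquad G(a)=P\Big(\sum_{i=1}^ma_iE_i\le\mu\Big).
\end{equation}
Since $G(1,\ldots,1)=1-f_k(\mu)$, it suffices to show that, for $\mu>m+\sqrt m$, the vector $(1,\ldots,1)$ maximizes $G$ over all real $a_i\ge0$ with sum $m$.

Let $e_x$ be the exponential density with mean $x$, with $e_0$ the unit mass at $0$. For $y>0$, let $g_{x,y}$ be the density of $\sum a_iE_i$ convolved with $e_x*e_y$. It is log-concave and analytic on $(0,\infty)$, so it has a unique mode $M(x,y)$, continuous in all the coefficients. The mode is strictly increasing in $x$, and by symmetry in $y$. Indeed, for $x'>x$, $g_{x',y}$ is a mixture of $g_{x,y}$ and $g_{x,y}*e_{x'}$, with weight $1-x/x'$ on the latter, whose derivative $(g_{x,y}-g_{x,y}*e_{x'})/x'$ is positive at $M(x,y)$.

Laplace transforms give $\partial G/\partial a_i-\partial G/\partial a_j=(a_i-a_j)g'_{a_i,a_j}(\mu)$. Hence, at a maximizer and for $i\ne j$,
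$$M(a_i,a_j)\ \begin{cases}=\mu&\text{if }a_i>a_j>0,\\ \le\mu&\text{if }a_i=a_j>0,\\ \ge\mu&\text{if }a_i>a_j=0.\end{cases}$$
By monotonicity, a zero coordinate cannot coexist with two positive ones. The vector $(m,0,\ldots,0)$ is excluded because there $M(m,0)=m<\mu$. So all coordinates are positive. If they are not all equal, monotonicity forces the form $(b,a,\ldots,a)$ with $0<a<1<b$ and $b+(m-1)a=m$. Then $\mu$ is the mode of the density $g$ of $b\Gamma_2+a\Gamma_m$, where $\Gamma_2,\Gamma_m$ are independent standard Gamma r.v.s with the indicated shapes.

This mode can be bounded in two ways. First, $xg(x)=2b(g*e_b)(x)+ma(g*e_a)(x)$. Put $\epsilon_x=1-(g*e_x)(\mu)/g(\mu)\ge0$. Differentiation at $\mu$ gives $2\epsilon_b+m\epsilon_a=1$, whence
$$\mu=2b(1-\epsilon_b)+ma(1-\epsilon_a)\le2b+ma-a=m+b.$$
Second, with $S=a\Gamma_m$, the equation $g'(\mu)=0$ reads $\E[(b-\mu+S)e^{S/b};S<\mu]=0$. Removing the restriction increases the expectation, so
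$$\mu\le b+\frac{ma}{1-a/b}=m+y,\qquad y=\frac a{1-a}.$$
As $b=(m+y)/(1+y)$, we have $\min\{b,y\}\le\sqrt m$, contradicting $\mu>m+\sqrt m$.
\end{proof}

\medskip\noindent For $k=1$, inequality \eqref{VT} gives $\bar\mu_1=\mu_1$ at once. It also gives $\bar\mu_2=\mu_2$, because $1-G(2,1,0)=2e^{-\mu/2}-e^{-\mu}\ge e^{-\mu/3}$ for $\mu\le3.65$. For $k=3$ it no longer suffices: at $\mu_3$, $1-G(3,1,0,0)\approx0.3075$ while $e^{-\mu/4}\approx0.3080$. The exact result below uses a different method and does not depend on Proposition \ref{all}.

\section{The exact threshold}
For $x\ge0$ let
$$\kappa_x(t)=\int_0^t(t-y)e^{-xy}\,dy,$$
so that $\kappa_0(t)=t^2/2$ and $\kappa_x(t)=(e^{-xt}-1+xt)/x^2$ for $x>0$. For $t>0$, $\kappa_x(t)$ is strictly decreasing and convex in $x$. By strict convexity in $t$,
\begin{equation}\label{scale}
\kappa_{Bx}(Bt)=\kappa_x(B^2t)/B^2\ge\kappa_x(t)\qquad(B\ge1,\ t>0),
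\end{equation}
with equality only for $B=1$. Moreover, $\int_0^\infty e^{-\kappa_1(t)}dt=e-1$.

Given a bounded r.v.\ $J\ge0$, let $V$ be independent of $J$ with
$$\log\E[e^{-tV}]=K(t)=\E[\kappa_J(t)].$$
Then $V$ is infinitely divisible, with mean $0$, variance $1$ and a Gaussian component of variance $P(J=0)$. It satisfies the Stein identity (see e.g.\ Arras and Houdr\'e, 2019)
\begin{equation}\label{stein}
\E[Vg(V)]=\E\Big[\frac{g(V+J)-g(V)}J\Big],
\end{equation}
the quotient being $g'(V)$ when $J=0$. This identity is also used for a comparison with the Poisson distribution in Section 4.4 of arXiv:2612.27190.

Only two cases are needed. In the first, $V=(X-\mu)/\sigma$, where $X\in\C_\mu$ has bounded clusters and variance $\sigma^2$, and $P(J=j/\sigma)=j^2\lambda_j/\sigma^2$. In the second, $P(J=0)>0$, so that $V$ has a smooth positive density $p$. In both, \eqref{stein} holds for piecewise smooth $g$ with $g,g'$ of at most exponential growth, a jump of $g$ at $x$ contributing its size times $p(x)$ to $\E[g'(V)]$. Terms containing $p$ are absent in the first case.

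\begin{proposition}\label{tilt}
In either case, let $\delta$ satisfy $K(t)-\delta t\to\infty$ as $t\to\infty$, and define
$$\omega(t)=P(J=0)\,p(-\delta)+\E\big[J^{-1}e^{-t(V+J+\delta)};\,-\delta-J\le V<-\delta\big].$$
Then $\omega$ is nonincreasing, $\omega(0)=\E[-V;V<-\delta]$, and
$$P(V\ge-\delta)=\int_0^\infty e^{\delta t-K(t)}\omega(t)\,dt,\qquad P(V<-\delta)=\int_{-\infty}^0e^{\delta t-K(t)}\omega(t)\,dt.$$
\end{proposition}
\begin{proof}
Monotonicity is clear. Since $K'(t)=\E[(1-e^{-tJ})/J]$, identity \eqref{stein} with $g(x)=e^{-tx}I(x\ge-\delta)$ gives
$$\E[(V+K'(t))e^{-tV};V\ge-\delta]=e^{\delta t}\omega(t).$$
This yields $\omega(0)$ and shows that $Q(t)=\E[e^{-tV-K(t)};V\ge-\delta]$ has derivative $-e^{\delta t-K(t)}\omega(t)$. Both $Q(t)$ for $t>0$ and $1-Q(t)$ for $t<0$ are at most $e^{\delta t-K(t)}$, and $K(t)\ge t^2/2$ for $t<0$. Hence $Q(\infty)=0$ and $Q(-\infty)=1$, and it remains to integrate.
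\end{proof}

\medskip\noindent In the first case, with $\delta=(\mu-m)/\sigma$, the monotonicity of $\omega$ gives
\begin{equation}\label{odds}
\frac{P(X\le k)}{P(X>k)}\ge\frac{\int_{-\infty}^0e^{\delta t-K(t)}dt}{\int_0^\infty e^{\delta t-K(t)}dt}=\frac{\int_1^\infty z^k\,\Psi_X(z)^{-1}dz}{\int_0^1z^k\,\Psi_X(z)^{-1}dz}.
\end{equation}
Equality holds for the Poisson distribution, for which $\omega$ is constant.

One numerical estimate is also required. Put
$$R=\Phi(-c)/\phi(c)=0.976\ldots,\qquad\psi(y)=y/(2+y),$$
and note that $\int_0^\infty e^{-ct-t^2/2}dt=R$ and $\int_0^\infty e^{ct-t^2/2}dt=(e-1)R$.

\begin{proposition}\label{num}
For all $u,\theta\in[0,1]$,
$$\int_0^\infty\exp\Big\{\frac{cu}{1+u}\,t-\kappa_\theta(t)-\psi(uR\theta t)\Big\}dt\le e-1.$$
\end{proposition}
\begin{proof}
Let $\xi=u/(1+u)\le1/2$. As $\psi$ is increasing and $0.96<R<1$, we have $\psi(uR\theta t)\ge0.48\,\xi\theta\min\{t,2\}$. The tangent to $\theta\mapsto\kappa_\theta(t)$ at $1$ gives
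$$\kappa_\theta\ge\theta\kappa_1+(1-\theta)\chi,\qquad\chi(t)=2t-3+(3+t)e^{-t}.$$
Since $c<0.34$, the exponent is at most the convex combination, with weights $\theta(1-2\xi)$, $2\theta\xi$ and $1-\theta$, of
$$-\kappa_1(t),\qquad0.17t-0.24\min\{t,2\}-\kappa_1(t),\qquad0.17t-\chi(t).$$
It suffices to bound the integrals of the exponentials of these three functions. The first equals $e-1$. Using $t-1\le\kappa_1(t)\le t^2/2$, the second exceeds the first by at most
$$-0.06\int_0^2te^{-t^2/2}dt+\int_{2.8}^\infty(e^{0.17(t-2.8)}-1)e^{1-t}dt<-0.05+0.04<0.$$
Finally, $\chi$ is convex, and its tangents at $0$, $1$ and $2$ lie above $0$, $0.87t-0.43$ and $1.45t-1.25$ for $t\ge0$. Using these bounds on $[0,0.5]$, $[0.5,1.5]$ and $[1.5,\infty)$ respectively, the third integral is at most $0.53+0.78+0.40<e-1$.
\end{proof}

\medskip\noindent The main result can now be stated.

\begin{proposition}\label{main}
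There exists $k_0$ such that, for all $k\ge k_0$, $\mu>0$ and $X\in\C_\mu$,
\begin{equation}\label{ineq}
P(X\le k)\ge\min\{f_k(\mu),\,e^{-\mu/(k+1)}\}.
\end{equation}
Equality holds if and only if either $\mu\ge\mu_k$ and $X$ is Poisson, or $\mu\le\mu_k$ and $X/(k+1)$ is Poisson. In particular, $\bar\mu_k=\mu_k$.
\end{proposition}
\begin{proof}
Call $X\in\C_\mu$ exceptional if $\mu\le\mu_k$, $P(X\le k)\le e^{-\mu/m}$, and neither $X$ nor $X/m$ is Poisson. If there is no exceptional r.v., the claim holds for $\mu\le\mu_k$, and Proposition \ref{cross} extends it to $\mu>\mu_k$. Suppose that exceptional r.v.s exist for infinitely many $k$. By \eqref{c} we may assume $\mu_k>m$.

\medskip\noindent{\it Step 1: exceptional minimizers.} The function $v(\mu)=e^{\mu/m}\min_{\C_\mu}P(X\le k)$ is continuous and at most $1$. Adding clusters of size $m$ turns an exceptional r.v.\ into one with mean $\mu_k$, which is a minimizer if $v(\mu_k)=1$. If $v(\mu_k)<1$, then either $v(m)<1$, or $1-1/m\le v(\mu)<1$ for some $\mu\in(m,\mu_k]$. At such a mean every minimizer is exceptional. In all cases there is an exceptional minimizer $X$ with $m\le\mu\le\mu_k$, for which $q=P(X\le k)$ satisfies
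\begin{equation}\label{tie}
q\le e^{-\mu/m},\qquad\text{and}\quad q\ge(1-1/m)e^{-\mu/m}\ \text{ unless }\mu=m.
\end{equation}

Let $\sigma,V,J,K$ be associated with $X$, and put $d=\mu-m$, $\delta=d/\sigma$ and $h(l)=P(-\delta-l\le V<-\delta)$. Since $\partial q/\partial\lambda_j=-P(m-j\le X<m)$, the first order conditions give $\rho>0$ such that
\begin{equation}\label{kkt}
h(l)\le\rho l\ \text{ for all }l\ge0,\qquad h(J)=\rho J\ \text{ a.s.}
\end{equation}
Here the inequality extends from $l=j/\sigma$, $j\le m$, to all $l$ because $X$ takes natural values. Put $L=q/\rho$. Then \eqref{kkt}, Proposition \ref{tilt} and \eqref{stein} with $g(x)=(-\delta-x)^+$ give
\begin{equation}\label{mom}
J\le L,\qquad\omega(0)=\E[-V;V<-\delta]=\rho,\qquad\E[V(V+\delta);V<-\delta]\le q.
\end{equation}
Jensen's inequality, conditionally on $V<-\delta$, yields $L^2+\delta L\ge1$. Also
$$\rho\ge\E[(-\delta-V)^+]=\int_0^\infty\{q-h(l)\}dl\ge qL/2,$$
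so $L\le\sqrt2$.

By \eqref{c}, $\delta\le(c+o(1))\sqrt\mu/\sigma$, and $\sigma^2\ge\mu$. Pass to a subsequence along which $q$ and $L$ converge, $\delta\to cs$ with $s\in[0,1]$, and $J$ converges in distribution to some $J_\infty$. Then $K$ converges pointwise and $V$ converges in distribution with all its moments. For $\varepsilon>0$,
$$P(J\le\varepsilon)\ge\sigma^{-2}\sum_{j\le\varepsilon\sigma}j\lambda_j\ge\frac\mu{\sigma^2}-\frac1{\varepsilon\sigma},$$
so $P(J_\infty=0)\ge s^2$. Every value of $s$ will now be excluded.

\medskip\noindent{\it Step 2: the case $0<s<1$.} In this step all symbols denote the limits. Thus $\delta=cs$ and, by \eqref{tie}, $q=1/e$. The r.v.\ $V$ is the sum of an ${\mathcal N}(0,s^2)$ r.v.\ and an independent r.v.\ $V'$, and $s_0^2=P(J=0)\ge s^2$. As the c.d.f.s converge uniformly, \eqref{kkt} and \eqref{mom} remain valid. We derive incompatible lower and upper bounds on $L$.

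By \eqref{stein}, for every $x$,
$$\E[-V;V<x]=s_0^2\,p(x)+\E\Big[\frac1J\int_{x-J}^xp(y)\,dy;\,J>0\Big].$$
At $x=-\delta$ this gives $p(-\delta)=\rho$. The function $\rho l-h(l)$ is minimal on the support of $J$, so $p(-\delta-J)=\rho$ a.s.\ on $\{J>0\}$. Differentiating the identity at $-\delta$, we obtain $p'(-\delta)=\delta\rho/s_0^2\le c\rho/s$. Since $p(x)e^{x^2/(2s^2)}$ is a mixture of exponentials, it is log-convex, and therefore
$$w(z)=p(-z)/\rho-e^{c^2/2-z^2/(2s^2)}\ge0\qquad(z\ge\delta).$$
By \eqref{mom}, integrating over $(\delta,\infty)$,
$$\int w=L-sR,\qquad\int zw=1-s^2,\qquad\int z(z-\delta)w\le L-s^3R.$$
Write $L-sR=(1-s^2)\ell$, where $\ell>0$. Jensen's inequality for the measure $w(z)dz$ becomes $\ell^2+s(R+c)\ell\ge1$. With $\xi=s/(1+s)$, the number $\ell_1=1-R\xi$ satisfies the reverse strict inequality, because
$$(R+c)\{1+s(1-R)\}<1.36<1.45<R(2-R\xi).$$
Hence $\ell>\ell_1$, that is,
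\begin{equation}\label{lower}
L>1-s^2+s^2R\ge R^{s^2}.
\end{equation}

For the upper bound we use a standard consequence of the concavity of $\phi\circ\Phi^{-1}$ (cf.\ Bakry and Ledoux, 1996). For $x\le-\delta$,
$$s\,p(x)=\E\Big[\phi\Big(\frac{x-V'}s\Big)\Big]\le\phi\big(\Phi^{-1}(P(V<x))\big)\le\phi(c)=\frac{\rho L}R.$$
Given $J=\theta L>0$, the contribution to $\omega(t)/\rho$ is the Laplace transform of $y\mapsto p(-\delta-J+y)/(\rho J)$ on $[0,J]$. By \eqref{kkt} this is a probability density, and it is bounded by $1/(sR\theta)$. For $t>0$ its transform is at most that of the uniform density on $[0,sR\theta]$. As $(1-e^{-y})/y\le1-\psi(y)$, and $J=0$ contributes $p(-\delta)/\rho=1$,
$$\omega(t)/\rho\le\exp\{-\E[\psi(sRJt/L)]\}.$$

Write the distribution of $J/L$ as a mixture of the unit mass at $0$, with weight $s^2$, and a distribution $\nu$ on $[0,1]$. Put $B=\max\{L,1\}$ and $u=sB$. Since $(1-q)/\rho=(e-1)L$, Proposition \ref{tilt}, the substitution of $Bt$ for $t$, and \eqref{scale} give
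$$(e-1)\frac LB\le\int_0^\infty\exp\Big\{cut-\frac{u^2t^2}2-(1-s^2)\int\{\kappa_\theta(t)+\psi(uR\theta t)\}\,\nu(d\theta)\Big\}dt.$$
If $u\ge1$, then $B=L$ and the right side is at most $(e-1)R/u<e-1$, which is impossible. So $u<1$. Replace $1-s^2$ by the number $1-u^2$, which is not larger, and split $cu=u^2c+(1-u^2)cu/(1+u)$. H\"older's inequality, Jensen's inequality in $\nu$ and Proposition \ref{num} bound the integral by $\{(e-1)R\}^{u^2}(e-1)^{1-u^2}$. Thus $L/B\le R^{u^2}<1$. This forces $B=1$ and $L\le R^{s^2}$, contradicting \eqref{lower}.

\medskip\noindent{\it Step 3: the case $s=1$.} We return to the sequence. Now $V$ is asymptotically standard normal, and $\epsilon=1-\mu/\sigma^2$ tends to $0$. It is positive because $X$ is not Poisson. The largest value $b$ of $J$ tends to $0$: by \eqref{kkt}, a positive limit point would contradict the strict concavity of $l\mapsto\Phi(-c)-\Phi(-c-l)$.

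Let $K_0=(\mu/\sigma^2)\kappa_{1/\sigma}$, which corresponds to $\Pi_\mu$ on the scale $\sigma$. The derivative of $x\kappa_x(t)$ in $x$ is $\int_0^tye^{-xy}dy$, so
$$K(t)-K_0(t)=\sum_j\frac{j\lambda_j}\sigma\int_{1/\sigma}^{j/\sigma}\!\int_0^tye^{-xy}\,dy\,dx$$
lies between $\epsilon t^2e^{-b|t|}/2$ and $\epsilon t^2e^{b|t|}/2$. Eventually $K_0(t)\ge\kappa_{1/4}(|t|)/2$, and dominated convergence gives
$$\frac{\int_0^\infty e^{\pm\delta t-K(\pm t)}dt}{\int_0^\infty e^{\pm\delta t-K_0(\pm t)}dt}=1-\frac\epsilon2\{M_\pm+o(1)\},\qquad M_\pm=\frac{\int_0^\infty t^2e^{\pm ct-t^2/2}dt}{\int_0^\infty e^{\pm ct-t^2/2}dt}.$$
As $c>0$, we have $M_+>M_-$. Thus the right side of \eqref{odds} eventually exceeds its Poisson value $f_k(\mu)/\{1-f_k(\mu)\}$. Then $q>f_k(\mu)\ge e^{-\mu/m}$, contradicting \eqref{tie}.

\medskip\noindent{\it Step 4: the case $s=0$.} The limit $L_\infty$ of $L$ is at least $1$. By \eqref{tie} and Proposition \ref{tilt}, $(e-1)L\le\int_0^\infty e^{\delta t-K(t)}dt$. Since $K\ge\kappa_{\sqrt2}$ on $(0,\infty)$, we may pass to the limit and use \eqref{scale}:
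$$(e-1)L_\infty\le\int_0^\infty e^{-\E[\kappa_{J_\infty}(t)]}dt\le\int_0^\infty e^{-\kappa_{L_\infty}(t)}dt\le(e-1)L_\infty.$$
Equality holds throughout, so $L_\infty=1$ and $J_\infty=1$ a.s.

Let $A$ be the part of $X$ made of clusters of size at most $0.9\sigma$, with mean $a$ and variance $\tau^2$. Let $\lambda$ be the total intensity of the other clusters, and let $Y$, independent of $A$, be the size of one of them, with mean $\beta$. Since $J_\infty=1$ and $\delta\to0$,
$$\tau=o(\sigma),\qquad\lambda\to1,\qquad\beta/\sigma\to1,\qquad(m-a)/\sigma=(\lambda\beta-d)/\sigma\to1.$$
Put $S=m-A-Y$ and $\eta=\mu/m-\lambda\to0$. Keeping only the outcomes with at most one large cluster,
$$e^{-\mu/m}\ge q\ge e^{-\lambda}\{1-P(A\ge m)+\lambda P(S>0)\}.$$
The Chernoff bounds for $A$ (see e.g.\ Houdr\'e, 2002) are, for $x>0$,
$$P(A-a\ge x)\le\Big(\frac{e\tau^2}{0.9\sigma x}\Big)^{x/(0.9\sigma)},\qquad P(a-A\ge x)\le e^{-x^2/(2\tau^2)}.$$
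The first gives $P(A\ge m)=o(\tau^2/\sigma^2)$. Eventually $S\le a-A+\sigma/8$, so that $S^+\le(\sigma/4)I(S>0)+(a-A-\sigma/8)^+$. By the second bound, the last term has mean $o(\tau^2/\sigma)$. These error terms are zero if $a=0$. Consequently
$$4\E[S^+]\le-(1+o(1))\eta\sigma+o(\tau^2/\sigma).$$
On the other hand, $\mu=a+\lambda\beta$ gives $-\eta\beta m/\mu=\E[S]+ad/\mu$. Substituting this and writing $\E[S]=\E[S^+]-\E[S^-]$,
\begin{equation}\label{last}
\E|S|\le ad/\mu+o(\tau^2/\sigma).
\end{equation}

If $a=0$, then $S=0$ and all clusters have size $m$, which is excluded. So $a>0$. Eventually $\E[(A-a)^4]\le3\tau^4+0.81\sigma^2\tau^2\le\sigma^2\tau^2$, and H\"older's inequality gives $\E|A-a|\ge\tau^2/\sigma$. Since $2\E|S|\ge\E|S-\E[S]|\ge\E|A-a|$, the error term in \eqref{last} can be absorbed. Applying \eqref{rep} to $A$ and conditioning on $N\sim\Pi_a$,
$$\tfrac12\E|N-a|\le\tfrac12\E|A-a|\le(1+o(1))\,ad/\mu\le(c+o(1))\,a/\sqrt\mu.$$
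If $a$ stays bounded along a subsequence, the left side is at least $ae^{-a}$ and the right side is $o(a)$, a contradiction. If $a\to\infty$, the left side is asymptotic to $\sqrt{a/(2\pi)}$ and, as $a\le\mu$, the right side is at most $(c+o(1))\sqrt a$. This is impossible because $c<0.34<1/\sqrt{2\pi}$.
\end{proof}

\medskip\noindent Inequality \eqref{ineq} has a continuous counterpart.

\begin{corollary}
Let $G$ be standard normal and let $Y$ be an independent infinitely divisible r.v.\ with mean $0$ and L\'evy measure carried by $(0,\infty)$. For every real $x$,
$$P(G+Y\le x)\ge\min\{\Phi(x),1/e\},$$
and the right side is the infimum over all such $Y$.
\end{corollary}
\begin{proof}
By weak approximation it suffices to take $Y=\sum y_i(N_i-\E[N_i])$, a finite sum with $y_i>0$ and independent Poisson $N_i$. Apply \eqref{ineq} to $X=N+\sum\lfloor y_i\sqrt n\rfloor N_i$, with $N\sim\Pi_n$ independent and $k=\lfloor\E[X]+x\sqrt n\rfloor$, and let $n\to\infty$. The value $\Phi(x)$ is attained by $Y=0$. For $Y=y(N_1-\lambda)$ with $N_1\sim\Pi_\lambda$ and $\lambda<1$, the probability tends to $e^{-\lambda}$ as $y\to\infty$, and $\lambda$ may be taken close to $1$.
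\end{proof}

\section{Consistency of the test statistic}
Given a random sample with mean $\overline X_n$ and empirical c.d.f.\ $F_n$, the statistic of Di Noia et al.\ (2021) is
$$Z_{n,k}=\frac{\sqrt n\,\{f_k(\overline X_n)-F_n(k)\}}{\sigma_{\overline X_n,k}},\qquad\sigma^2_{\mu,k}=f_k(\mu)\{1-f_k(\mu)\}-\mu\pi_k^2,$$
where $\pi_k=e^{-\mu}\mu^k/k!$. Poissonity is rejected when $|Z_{n,k}|$ exceeds a fixed normal quantile.

\begin{corollary}\label{cons}
The test is consistent against every non-Poisson member of $\C_\mu$ if $\mu>\bar\mu_k$, and hence if $\mu>k+1+\sqrt{k+1}$. This fails if $\mu<\bar\mu_k$ or $\mu=\mu_k$. For $k=1,2$ and for all $k\ge k_0$, it holds if and only if
$$f_k(\mu)<e^{-\mu/(k+1)}.$$
\end{corollary}
\begin{proof}
If $r_k\ne0$, then $|Z_{n,k}|\to\infty$ a.s.\ by the Law of Large Numbers. If $r_k=0$ and the variance is finite, the Delta Method gives a centred normal limit, so the power does not tend to $1$.

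For $\mu=\mu_k$, clusters of size $m$ give $r_k=0$. For $\mu<\bar\mu_k$, a minimizer has bounded clusters and $r_k<0$, while clusters of a single large size $j$ give $r_k=e^{-\mu/j}-f_k(\mu)>0$. A convex combination of the two intensity sequences gives a non-Poisson r.v.\ with $r_k=0$. The last claim follows from $\bar\mu_k=\mu_k$.
\end{proof}

\medskip\noindent Some restriction on the alternatives is necessary. The class $\Delta$ consists of the counts for which $\Psi_X'-\mu\Psi_X$ does not change sign on $[0,1]$, and no $k\ge1$ gives consistency on the whole of it, whatever the mean. To see this, let $u(t)=\int_t^1x^{k-1}(1-x)^{2i+1}dx$, a polynomial with positive leading coefficient. For small $\varepsilon>0$, $e^{\mu(t-1)}\{1+\varepsilon u(t)\}$ is a p.g.f.\ with mean $\mu$ and $\Psi_X'-\mu\Psi_X\le0$. It has $r_k=\varepsilon\{u(0)f_k(\mu)-e^{-\mu}/k\}$, which is negative for large $i$. Members of $\C_\mu$ also satisfy $\Psi_X'-\mu\Psi_X\le0$, so mixing with the large-cluster distribution above produces a non-Poisson member of $\Delta$ with $r_k=0$.

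\section{Data-driven choice of $k$}
By Corollary \ref{cons}, the index need not converge to $0$ when the alternatives are compound Poisson. A simple choice is
$$\widehat k_n=\max\Big\{0,\Big\lfloor\overline X_n-\sqrt{\overline X_n}\Big\rfloor-1\Big\}.$$

\begin{corollary}
Under $\Pi_\mu$, $Z_{n,\widehat k_n}$ converges in distribution to ${\mathcal N}(0,1)$. Under any non-Poisson member of $\C_\mu$, $|Z_{n,\widehat k_n}|\to\infty$ a.s.
\end{corollary}
\begin{proof}
Eventually $\widehat k_n$ is constant, or takes one of two values according to the sign of $\overline X_n-\mu$. Each of these values $k$ is either $0$ or satisfies $\mu\ge k+1+\sqrt\mu>k+1+\sqrt{k+1}$. Under the alternative, $r_k>0$ by Proposition \ref{all}, or because $r_0=e^{-\sum\lambda_j}-e^{-\mu}$. This proves the second claim.

Under $\Pi_\mu$, the linear term of $Z_{n,k}$ is a normalized sum of copies of $f_k(\mu)-I(X\le k)-\pi_k(X-\mu)$, which is uncorrelated with $X$. Each $Z_{n,k}$ is thus asymptotically standard normal and independent of $\sqrt n(\overline X_n-\mu)$, and selection by the sign of the latter does not alter the limit.
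\end{proof}

\section{Asymptotic behaviour under contiguous alternatives}
The gain from a positive index can be measured on Hermite alternatives. Let $X^{(n)}\in\C_\mu$ have $\lambda_2=\gamma\mu/(2\sqrt n)$ and $\lambda_1=\mu-2\lambda_2$, with $\gamma>0$, so that its variance-to-mean ratio is $1+\gamma/\sqrt n$.

\begin{proposition}
For samples of size $n$ from $X^{(n)}$ and fixed $k\ge0$, $Z_{n,k}$ converges in distribution to ${\mathcal N}\big(-\gamma(\mu-k)\pi_k/(2\sigma_{\mu,k}),1\big)$.
\end{proposition}
\begin{proof}
Differentiating in the intensities, with $\pi_{-1}=0$,
$$r_k=\lambda_2(\pi_k-\pi_{k-1})+O(1/n)=\frac{\gamma(\mu-k)\pi_k}{2\sqrt n}+O(1/n).$$
The moments of $X^{(n)}$ converge to those of $\Pi_\mu$. Taylor's Theorem and Lyapunov's Central Limit Theorem then show that $Z_{n,k}+\sqrt n\,r_k/\sigma_{\mu,k}$ is asymptotically standard normal.
\end{proof}

\medskip\noindent The standardized Fisher index of dispersion has limiting mean $\gamma/\sqrt2$ under these alternatives. Relative to it, $Z_{n,k}$ has Pitman efficiency $(\mu-k)^2\pi_k^2/(2\sigma^2_{\mu,k})$. For any index converging to $0$, including that of Di Noia et al.\ (2021), this equals $\mu^2/\{2(e^\mu-1-\mu)\}$, which decays exponentially. For $k=\lfloor\mu-\sqrt\mu\rfloor-1$ it converges, as $\mu\to\infty$, to
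$$\frac{\phi(1)^2}{2\{\Phi(1)\Phi(-1)-\phi(1)^2\}}\approx0.39.$$
At $\mu=10$ the two efficiencies are about $0.002$ and $0.37$.

\section{Discussion}
Among compound Poisson distributions, the probability of zero is only the first of many c.d.f.\ values which, together with the mean, characterize Poissonity. For large means these values extend to about the $1/e$ quantile of the Poisson distribution. The first alternative to go undetected is the one whose clusters all have size $k+1$. The index $\widehat k_n$ stays inside this range and avoids an exponential loss of local efficiency, although it gives up consistency on the rest of $\Delta$ and does not match the Fisher index on Hermite alternatives. Its finite sample behaviour has not been examined here.

Inequality \eqref{ineq} has been proved for $k=1,2$ and for $k\ge k_0$. The proof of Proposition \ref{main} uses compactness and gives no value for $k_0$. We conjecture that the inequality holds for every $k$. For $3\le k<k_0$, only the bounds of Proposition \ref{all} on the threshold are established. The data-driven test relies on those bounds alone and is therefore valid for every mean.

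\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, T.~W. and Samuels, S.~M. (1967). Some inequalities among binomial and Poisson probabilities. {\it Proc.\ Fifth Berkeley Symp.\ Math.\ Statist.\ Probab.}, 1:1--12.

Arras, B. and Houdr\'e, C. (2019). {\it On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.

Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\it Invent.\ Math.}, 123:259--281.

Di Noia, A., Marcheselli, M., Pisani, C. and Pratelli, L. (2021). A family of consistent normally distributed tests for Poissonity. arXiv:2112.12201.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. {\it SIAM J.\ Comput.}, 35:964--984.

Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

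Han, Y. and Nie, Z. (2026). A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816.

Houdr\'e, C. (2002). Remarks on deviation inequalities for functions of infinitely divisible random vectors. {\it Ann.\ Probab.}, 30:1223--1237.

Johnson, N.~L., Kemp, A.~W. and Kotz, S. (2005). {\it Univariate Discrete Distributions}. Wiley.

Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

Meintanis, S.~G. and Nikitin, Ya.~Yu. (2008). A class of count models and a new consistent test for the Poisson distribution. {\it J.\ Statist.\ Plann.\ Inference}, 138:3722--3732.

Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

{\it On the Erd\H{o}s matching conjecture and its rainbow version} (2026). Preprint, arXiv:2612.27190.

Puig, P. and Wei\ss, C.~H. (2020). Some goodness-of-fit tests for the Poisson distribution with applications in biodosimetry. {\it Comput.\ Statist.\ Data Anal.}, 144:106878.

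Samuels, S.~M. (1966). On a Chebyshev-type inequality for sums of independent random variables. {\it Ann.\ Math.\ Statist.}, 37:248--259.

Shaked, M. (1980). On mixtures from exponential families. {\it J.\ Roy.\ Statist.\ Soc.\ B}, 42:192--198.

Sz\'ekely, G.~J. and Bakirov, N.~K. (2003). Extremal probabilities for Gaussian quadratic forms. {\it Probab.\ Theory Related Fields}, 126:184--202.

Vlassis, N. and Thomas, P.~S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

\endgroup
\end{document}
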